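# A SERIES-FREE PROOF OF GLOBAL CONVERGENCE FOR A HYBRID CONJUGATE GRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chu, Su and Du showed that their hybrid conjugate gradient method with a Wolfe-type line search satisfies $\liminf_{k\to\infty}\|g_k\|=0$ when the initial level set is bounded and the gradient is Lipschitz continuous near it. We give a short direct proof under the same assumptions. The proof compares two consecutive iterations. It needs neither the Zoutendijk summability condition nor a cumulative growth bound for the search directions, and it contains no sum over the iterations. It also covers the general Wolfe line search.

AMS Mathematics Subject Classification: 65K05, 90C30.
*Key words and phrases*: Hybrid conjugate gradient method, global convergence, Wolfe-type line search.

## 1. Introduction

Let $f:R^n\to R$ be continuously differentiable, with gradient $g$. A conjugate gradient method for the problem

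$$\min_{x\in R^n}f(x) \tag{1.1}$$

takes the steps

$$x_{k+1}=x_k+\alpha_kd_k,\qquad \alpha_k>0, \tag{1.2}$$

along the directions

$$d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2). \tag{1.3}$$

Here and below $g_k=g(x_k)$ and $f_k=f(x_k)$. Classical choices of $\beta_k$ can be found in [1, 2], and hybrid choices in [3, 4]. For a fixed $u\in(0,1)$, Chu, Su and Du [5] take

$$\beta_k=\begin{cases}\dfrac{-\|g_k\|^2}{|g_{k-1}^Td_{k-1}|+\frac1u|g_k^Td_{k-1}|},&\|g_k\|^2<|g_k^Td_k|,\\[2mm]0,&\text{otherwise.}\end{cases} \tag{1.4}$$

Their step lengths obey the Wolfe-type conditions of [6],

$$f_{k+1}-f_k\le\max\{\delta\alpha_kg_k^Td_k,\ -\gamma\alpha_k^2\|d_k\|^2\}, \tag{1.5}$$

$$g_{k+1}^Td_k\ge\max\{\sigma g_k^Td_k,\ -2\sigma\alpha_k\|d_k\|^2\}, \tag{1.6}$$

with $0<\delta<\sigma<1$ and $0<\gamma<1$. Their main result [5, Theorem 2.4] is that $\liminf_{k\to\infty}\|g_k\|=0$ under Assumption 2.2 below.

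The proof in [5] follows the scheme of Dai and Yuan [2]. It first establishes the Zoutendijk condition $\sum_k(g_k^Td_k)^2/\|d_k\|^2<\infty$ (see [7, 8]). It then squares (1.3), completes a square, and sums the resulting recursion to obtain

$$\frac{\|d_k\|^2}{(g_k^Td_k)^2}\le\sum_{i=1}^k\frac1{\|g_i\|^2}.$$

If the gradients stayed away from zero, the Zoutendijk series would dominate a multiple of the harmonic series, a contradiction. Al-Baali's analysis of the Fletcher–Reeves method [9] has the same outline. So does the recent general theorem of Lucambio Pérez and Prudente [10, Theorem 4.3] for vector optimization, which in addition controls the growth of the directions through the decrease of the objective.

Our proof replaces this scheme by two observations about the slope $p_k=-g_k^Td_k/\|d_k\|$. First, multiplying (1.3) by $d_k^T$ bounds the relative drop of $p_k$ in one step. Second, $g_k$ must be small at any step where a suitably weighted slope decreases, and there are infinitely many such steps because $p_k\to0$.

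Some ingredients are known, and we prove them again for completeness. The sufficient descent bound is [5, Theorem 2.1]. The comparison of $\beta_k$ with $g_k^Td_k/g_{k-1}^Td_{k-1}$ comes from [2, 4], and the one-step decrease estimate is the standard one of [7, 8]. Comparing consecutive terms by means of a weight is an old device, familiar from Kummer's test. Our contribution is the use of (2.3) with the weight in the proof of Theorem 2.5, an argument we have not seen elsewhere.

Section 2 contains the method and the complete proof. Section 3 treats the variants considered in [5].

## 2. The method and its global convergence

We first recall the algorithm of [5].

**Method 2.1**

Step 1. Fix $x_1\in R^n$, a tolerance $\varepsilon\ge0$, and $u,\delta,\sigma,\gamma$ as above. Put $k=1$.
Step 2. Stop if $\|g_k\|\le\varepsilon$.
Step 3. Form $d_k$ from (1.3) and (1.4).
Step 4. Take a step (1.2) satisfying (1.5) and (1.6). Increase $k$ by one and return to Step 2.

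As in [5], the convergence theorem concerns an infinite run of the method, so $g_k\ne0$ for all $k$. The hypotheses are also those of [5].

**Assumption 2.2**

(i) The set $\Omega=\{x\in R^n: f(x)\le f(x_1)\}$ is bounded.

(ii) For some $L>0$, we have $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y$ in a neighborhood of $\Omega$.

Write

$$s_k=-g_k^Td_k,\qquad p_k=\frac{s_k}{\|d_k\|}.$$

Both branches of (1.4) satisfy

$$|\beta_ks_{k-1}|+\frac1u|\beta_kg_k^Td_{k-1}|\le\|g_k\|^2, \tag{2.1}$$

and this is all that we use about $\beta_k$. In particular, it does not matter how one interprets the switching test in (1.4), which refers to $d_k$ itself.

**Theorem 2.3.** *The directions of Method 2.1 satisfy*

$$s_k\ge(1-u)\|g_k\|^2>0\qquad(k\ge1), \tag{2.2}$$

*so that $d_k\ne0$ and $p_k>0$, and*

$$1-\frac{p_k}{p_{k-1}}\le\frac{p_k^2}{s_k}\qquad(k\ge2). \tag{2.3}$$

*Proof.* We have $s_1=\|g_1\|^2$. For $k\ge2$, multiplying (1.3) by $g_k^T$ gives

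$$s_k\ge\|g_k\|^2-|\beta_kg_k^Td_{k-1}|.$$

By (2.1), the right side is at least $(1-u)\|g_k\|^2$, which proves (2.2). By (2.1) and $u<1$, it is also at least $|\beta_k|s_{k-1}$, so $|\beta_k|\le s_k/s_{k-1}$. Now multiply (1.3) by $d_k^T$ and use the Cauchy–Schwarz inequality:

$$\|d_k\|^2=s_k+\beta_kd_k^Td_{k-1}\le s_k+\frac{s_k}{s_{k-1}}\|d_k\|\,\|d_{k-1}\|.$$

Division by $\|d_k\|^2$ gives (2.3). □

**Theorem 2.4.** *Under Assumption 2.2, there is a constant $c>0$ such that the iterates of Method 2.1 satisfy*

$$f_k-f_{k+1}\ge c\,p_k^2\qquad(k\ge1). \tag{2.4}$$

*Proof.* By (1.5) and (2.2), $f_k$ decreases, so all iterates lie in $\Omega$. Then (1.6) and the Lipschitz condition give

$$(1-\sigma)s_k\le(g_{k+1}-g_k)^Td_k\le L\alpha_k\|d_k\|^2.$$

Thus $\alpha_k\|d_k\|\ge\kappa p_k$, where $\kappa=(1-\sigma)/L$. By (1.5),

$$f_k-f_{k+1}\ge\min\{\delta\alpha_k\|d_k\|p_k,\ \gamma\alpha_k^2\|d_k\|^2\}\ge\min\{\delta\kappa,\gamma\kappa^2\}\,p_k^2.\qquad\square$$

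We can now prove the main theorem of [5].

**Theorem 2.5.** *Under Assumption 2.2, every infinite sequence generated by Method 2.1 satisfies*

$$\liminf_{k\to\infty}\|g_k\|=0.$$

*Proof.* The continuous function $f$ is bounded below on the bounded set $\Omega$. Hence $f_k$ decreases to a finite limit $f_*$, and $p_k\to0$ by (2.4). Fix $\eta>0$ and put

$$w_k=\eta-(f_{k+1}-f_*),$$

so that $w_k$ increases to $\eta$. The sequence $p_kw_k$ is eventually positive and tends to zero. Therefore

$$0<p_kw_k<p_{k-1}w_{k-1}$$

for infinitely many $k$. For each such $k$ we have $0<w_k\le\eta$ and $p_k/p_{k-1}<w_{k-1}/w_k$, so (2.4) and (2.3) give

$$\frac{c\,p_k^2}{\eta}\le\frac{f_k-f_{k+1}}{w_k}=1-\frac{w_{k-1}}{w_k}<1-\frac{p_k}{p_{k-1}}\le\frac{p_k^2}{s_k}.$$

Cancelling $p_k^2$ and using (2.2), we obtain $(1-u)\|g_k\|^2\le s_k<\eta/c$ for infinitely many $k$. Since $\eta>0$ is arbitrary, the theorem follows. □

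## 3. Discussions of the method and its variants

Theorem 2.3 does not involve the line search, and the proof of Theorem 2.5 uses the line search only through (2.4). For another step length rule, it is therefore enough to check (2.4). Consider first the general Wolfe conditions

$$f_{k+1}-f_k\le\delta\alpha_kg_k^Td_k, \tag{3.1}$$

$$\sigma_1g_k^Td_k\le g_{k+1}^Td_k\le-\sigma_2g_k^Td_k, \tag{3.2}$$

with $0<\delta<1$ and $0<\sigma_1\le\sigma_2<1$.

**Theorem 3.1.** *Let Assumption 2.2 hold, and replace (1.5), (1.6) in Method 2.1 by (3.1), (3.2). Then every infinite run satisfies $\liminf_{k\to\infty}\|g_k\|=0$.*

*Proof.* By (2.2) and (3.1), the iterates stay in $\Omega$. As in Theorem 2.4, the left inequality in (3.2) gives $\alpha_k\|d_k\|\ge(1-\sigma_1)p_k/L$. Then (3.1) gives (2.4) with $c=\delta(1-\sigma_1)/L$. □

**Discussion 3.1** The line search of [11] requires

$$f_{k+1}-f_k\le-\gamma\alpha_k^2\|d_k\|^2,\qquad g_{k+1}^Td_k\ge-2\sigma\alpha_k\|d_k\|^2.$$

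The iterates again stay in $\Omega$, and under Assumption 2.2,

$$s_k=(g_{k+1}-g_k)^Td_k-g_{k+1}^Td_k\le(L+2\sigma)\alpha_k\|d_k\|^2.$$

Thus (2.4) holds with $c=\gamma/(L+2\sigma)^2$, and Theorem 2.5 remains valid for this line search.

**Discussion 3.2** In [5, Discussion 3.3], the nonzero branch of (1.4) is replaced by

$$\beta_k=\frac{-\theta_1\|g_k\|^2}{\frac1{\theta_2}|g_{k-1}^Td_{k-1}|+\frac1{\theta_3}|g_k^Td_{k-1}|},\qquad\theta_1,\theta_2,\theta_3\in(0,1).$$

This choice satisfies (2.1) with $u=\theta_3$. Under Assumption 2.2, Theorem 2.5 therefore holds for it with any of the three line searches above. The restriction $\theta_1+\theta_2+\theta_3=1$ imposed in [5] is not needed.

**Discussion 3.3** The proof of [5, Theorem 2.2] uses the inequality $f_k-f_{k+1}\ge\gamma\alpha_k^2\|d_k\|^2$. Condition (1.5) guarantees only the smaller of the two decreases $\gamma\alpha_k^2\|d_k\|^2$ and $\delta\alpha_ks_k$. The minimum in the proof of Theorem 2.4 covers both cases, so the proof above applies to (1.5) exactly as stated.
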